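\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\title{Unpredictable signs at all horizons \\ force a Hurst exponent of $1/2$ \\ for stationary returns with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Hurst exponent $H\neq1/2$ is commonly read as evidence that the direction of a price can be forecast. This reading comes from the fractional Brownian motion, and we justify it without a model. Suppose that a non-constant process has stationary increments with finite variance, and that no forecast based on its past, at any horizon, gets the sign of the increment right more often than wrong. We prove that it satisfies Donsker's invariance principle, with a possibly random volatility which is not identically zero. Such a process need not be a martingale, and no mixing is assumed. The main tool is a square-function inequality for conditional medians, valid for every filtration and every order $p>0$. Among finite-variance self-similar processes with stationary increments and $H\in(0,1)$, only the scale mixtures of Brownian motion thus have unpredictable signs. When $H\neq1/2$ and the increments of such a process are almost surely non-zero, the usual trend-following or contrarian rule beats $50\%$ for a suitable horizon and on suitably selected dates. This remains true at small scales after an inverse Lamperti transform.
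\end{abstract}

\section{Introduction}

Two consecutive increments of equal duration of a fractional Brownian motion (fBm) $X$ of Hurst exponent $H\in(0,1)$ form a Gaussian vector of correlation $2^{2H-1}-1$~\cite{MvN}. They have the same sign with probability
\begin{equation}\label{eq:arcsin}
\frac12+\frac1\pi\arcsin\left(2^{2H-1}-1\right).
\end{equation}
This formula supports a common practice in finance. One estimates $H$ from the log-log plot, which displays an absolute moment of the increments against their duration. One then follows the last move of the price if $H>1/2$ and bets against it if $H<1/2$. The forecast is judged by its hit ratio, the probability of predicting the right sign.

Garcin~\cite{GarcinAAM} carries out this programme for the delampertized fBm, that is the stationary process $Y_t=(\mathcal L^{-1}_{H,\theta}X)_t=e^{-H\theta t}X_{\exp(\theta t)}$, with $\theta>0$~\cite{Lamperti}. He adapts the absolute-moment method in order to recover the underlying exponent $H$, which differs from the exponent perceived on the raw series. For the USD/EUR rate, he finds an underlying exponent of $0.53$, and the trend-following rule which it recommends has a hit ratio of $56\%$. He notes that this use of the Hurst exponent is traditional for the fBm and for other self-similar models. Exact hit ratios have since been computed for the fBm~\cite{GarcinForecast}, and the information carried by signs for the fBm and its delampertized version~\cite{BG}.

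These computations are Gaussian, and the link between moments and signs is much less clear without this assumption. Martingale theory shows that $H\neq1/2$ makes the conditional \emph{mean} of finite-variance returns predictable. But a hit ratio depends on the conditional \emph{median}, and neither kind of predictability implies the other; see~\cite{CD,LW} for their role in econometrics. We thus ask whether a process can have a Hurst exponent different from $1/2$ while nobody can guess its direction better than by tossing a coin.

We show that it cannot, when its increments are stationary with finite variance and all forecast horizons are allowed. Our main results are the analogues for medians of two basic theorems on martingales. Theorem~\ref{th:square} bounds the absolute moments of any sequence of conditional medians by those of its square function, as in the inequalities of Burkholder, Davis and Gundy~\cite{Burkholder}. Theorem~\ref{th:Donsker} is an invariance principle for processes with unpredictable signs and stationary square-integrable increments, as in the theorem of Billingsley and Ibragimov~\cite{Billingsley,Ibragimov}.

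To our knowledge, both results are new. Conditional medians were studied by Tomkins~\cite{Tomkins}. Sequences whose next sign is unpredictable, called mediangales, are used by Coudin and Dufour~\cite{CoudinDufour} to build exact tests. This one-step condition does not determine the scaling of partial sums. Conditional medians also serve to estimate the square functions of ordinary martingales~\cite{CLR}, whereas our square function is that of the medians themselves. Stochastic calculus does not apply directly to it, since a conditional median process in continuous time can fail to be a semimartingale~\cite{PB}.

We first define directional unpredictability. We then study its effect on absolute moments, and we finally apply the results to self-similar models and to their stationary versions. The proofs are in the appendices.

\section{Directional unpredictability}\label{sec:DU}

Let $(S_k)_{k\geq0}$ be a real process, for example a log-price. Its increments are $\xi_k=S_k-S_{k-1}$, and $\F_k$ is the information available at time $k$, by default $\sigma(S_0,\dots,S_k)$. We write $\E_k=\E[\,\cdot\,|\F_k]$ and $\sgn(0)=0$. We say that $S$ is \emph{directionally unpredictable} (DU) if
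\begin{equation}\label{eq:DU}
\E_k\left[\sgn(S_{k+h}-S_k)\right]=0\qquad\text{for all }k\geq0\text{ and }h\geq1.
\end{equation}
Equivalently, every $\F_k$-measurable forecast of the sign of $S_{k+h}-S_k$ is as likely to be right as to be wrong, ties being discarded. If \eqref{eq:DU} holds for a filtration to which $S$ is adapted, it holds for the default one.

Symmetric random walks are DU, but the class is much wider. Let $R$ be a simple random walk and $f$ an independent increasing random function on $\mathbb Z$, with $f(0)=0$ and stationary square-integrable increments. Then $S_k=f(R_k)$ is DU and has stationary increments. Unless $f$ is linear, $\E[\xi_1\xi_2]<0$, so that $S$ is not a martingale. The memory of the increments of $f$ can be arbitrarily long.

One cannot restrict \eqref{eq:DU} to $h=1$ in what follows. Indeed, let $\xi_k=\varepsilon_k+\tanh(X_k-X_{k-1})$, where $X$ is an fBm with $H>1/2$ and the $\varepsilon_k$ are independent fair signs, independent of $X$. The sign of $\xi_k$ is $\varepsilon_k$, and yet the variance of $S_n$ is of order $n^{2H}$.

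\section{Absolute moments}

In this section, we determine how the absolute moments of a DU process grow with the time scale. We give an upper bound which needs no stationarity, then the exact asymptotic behaviour for stationary increments, and last the consequences for log-log plots.

\subsection{General case}

The upper bound only uses the fact that the current value is a conditional median of the final one:
\begin{equation}\label{eq:median}
\Pb(S_n>S_k|\F_k)\leq\tfrac12\quad\text{and}\quad\Pb(S_n<S_k|\F_k)\leq\tfrac12,\qquad 0\leq k\leq n.
\end{equation}
A DU process satisfies \eqref{eq:median} for every $n$.

\begin{thm}\label{th:square}
For every $p>0$, there is a constant $C_p$ such that, for every $n$, every filtration and every adapted real sequence $S_0,\dots,S_n$ satisfying \eqref{eq:median},
$$\E\left[\max_{k\leq n}|S_k-S_0|^p\right]\leq C_p\,\E\left[\left(\sum_{k=1}^n\xi_k^2\right)^{p/2}\right].$$
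\end{thm}

Appendix~\ref{sec:ProofSquare} contains the proof. Its starting point is that a revision of the median reduces the expected absolute error by at most $2|\xi_k|$ times the conditional probability that $S_n$ lies between $S_{k-1}$ and $S_k$. If the conditional laws had bounded densities, this gain would be of order $\xi_k^2$. But these laws are arbitrary, and they change at each step. We show that the steps which cross a region of high density bring a small total gain, uniformly in the number of steps and in the number of scales involved.

\subsection{Stationary increments}

Theorem~\ref{th:square} rules out a growth faster than $\sqrt n$ for stationary increments with finite variance. The next theorem rules out a slower growth and identifies the limit.

\begin{thm}\label{th:Donsker}
Let $S$ be a DU process with $S_0=0$ and stationary increments. Assume that $\E[\xi_1^2]<\infty$ or, more generally, that
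\begin{equation}\label{eq:growth}
\E|\xi_1|<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}n^{-1/2}\,\E|S_n|<\infty.
\end{equation}
Then $(n^{-1/2}S_{\lfloor nt\rfloor})_{t\geq0}$ converges in law, in the Skorokhod space, to $(\sigma W_t)_{t\geq0}$, where $W$ is a standard Brownian motion and $\sigma\geq0$ is independent of $W$. In addition:
\begin{itemize}
\item $\sigma$ is constant if the increments are ergodic, and in all cases
\begin{equation}\label{eq:sigma}
\E|\xi_1|\leq\sqrt2\,\E[\sigma],\qquad \E[\sigma^2]\leq4\,\E[\xi_1^2];
\end{equation}
\item if $\E|\xi_1|^p<\infty$ for some $p\geq2$, then $n^{-q/2}\E|S_n|^q\to\E|\sigma W_1|^q$ for all $q\in(0,p]$.
\end{itemize}
\end{thm}

The proof, given in Appendix~\ref{sec:ProofDonsker}, shows that the example $f(R_k)$ of Section~\ref{sec:DU} is representative. In the ergodic case, we build from the expected occupation measures of $S$ a non-decreasing random function $\Phi$, asymptotically linear, such that $\Phi(S_k)$ is a square-integrable martingale. The idea of such a change of coordinate comes from random walks in random environments~\cite{Kozlov}. Here no environment is given, and it has to be recovered from \eqref{eq:DU}.

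\subsection{Log-log plots}

Let $S$ be a DU process with $S_0=0$ and stationary square-integrable increments, not identically zero. By Theorem~\ref{th:Donsker}, each theoretical log-log plot $\ln(\tau)\mapsto\ln\E|S_\tau|^q$ which is finite has an asymptote of slope $q/2$. The Hurst exponent perceived at large scales is thus $1/2$, whatever the order $q$.

We also get constraints at finite scales, since $(S_{k\tau})_{k\geq0}$ is DU for every integer $\tau\geq1$, with volatility $\sigma\sqrt\tau$ in law. For $p\geq2$ and all positive integers $n,\tau,\tau'$, Theorem~\ref{th:square} and \eqref{eq:sigma} give
$$\E|S_{n\tau}|^p\leq C_p\,n^{p/2}\,\E|S_\tau|^p\qquad\text{and}\qquad\frac{(\E|S_\tau|)^2}{\tau}\leq8\,\frac{\E[S_{\tau'}^2]}{\tau'}.$$
If the second inequality fails for a single pair of scales, some forecast has a hit ratio above $1/2$.

\section{Application to self-similar models}

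In this section, $(X_t)_{t\geq0}$ has stationary increments and is $H$-self-similar, with $H\in(0,1)$: for all $c>0$, $(X_{ct})$ and $(c^HX_t)$ have the same finite-dimensional distributions. Such a process starts from $0$ and is continuous in probability. We do not assume that it is Gaussian.

\subsection{Self-similarity and predictability}

\begin{thm}\label{th:selfsim}
Assume that $X$ is not identically zero, that $\E|X_1|<\infty$ if $H\leq1/2$, and that $\E|X_1|^{1/H}<\infty$ if $H>1/2$. Then $(X_k)_{k\in\mathbb N}$ is DU if and only if $H=1/2$ and $X$ has the finite-dimensional distributions of $\sigma W$, with $\sigma$ independent of the Brownian motion $W$.
\end{thm}

We prove this in Appendix~\ref{sec:ProofSelfsim}. A finite variance is always sufficient. For $H>1/2$, the order $1/H$ cannot be lowered: the symmetric $(1/H)$-stable L\'evy motion is DU and has all moments of smaller order.

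\subsection{Persistence and the underlying Hurst exponent}

Theorem~\ref{th:selfsim} does not say which forecast works. We now show that the direction suggested by \eqref{eq:arcsin} does, provided that one chooses the horizon and selects the dates on the basis of past data. For a delampertized process at small scales, it is the underlying exponent which gives this direction, in agreement with the experiment of~\cite{GarcinAAM}.

\begin{thm}\label{th:rule}
Assume that $H\neq1/2$ and $\Pb(X_1=0)=0$. Assume that $\E|X_1|<\infty$ if $H<1/2$, and that $\E|X_1|^p<\infty$ for some $p>1/H$ if $H>1/2$. Then there are integers $d,h\geq1$ and an open set $A\subset\R^d$, with $\Pb((X_1,\dots,X_d)\in A)>0$, such that
\begin{equation}\label{eq:hit}
\Pb\Big((2H-1)(X_d-X_{d-1})(X_{d+h}-X_d)>0\ \Big|\ (X_1,\dots,X_d)\in A\Big)>\frac12.
\end{equation}
Moreover, let $\theta>0$ and $Y=\mathcal L^{-1}_{H,\theta}X$. If each $X_k$ is replaced by $(\theta\tau)^{-H}(Y_{k\tau}-Y_0)$, the conditional probability converges to the left side of \eqref{eq:hit} as $\tau\to0$.
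\end{thm}

The proof is in Appendix~\ref{sec:ProofRule}.

\section{Conclusion}

For stationary returns with finite variance, a hit ratio of $1/2$ for all forecasts and all horizons implies Brownian scaling, just as the martingale hypothesis does. A large-scale Hurst exponent different from $1/2$ therefore reveals directional predictability, with no Gaussian assumption. So does the underlying exponent of a delampertized self-similar model, under the assumptions of Theorem~\ref{th:rule}. Our results give the existence of a successful forecast. They do not give its horizon or the size of its advantage, for which explicit models remain useful. We also do not know the best constants in \eqref{eq:sigma}.

\appendix

\section{Proof of Theorem~\ref{th:square}}\label{sec:ProofSquare}

\begin{proof}
Let $\mu_k$ be the conditional law of $S_n$ given $\F_k$, and $F_k(x)=\mu_k((-\infty,x])$. Let $I_k=[S_{k-1}\wedge S_k,S_{k-1}\vee S_k)$, with closure $\bar I_k$, and $Q_k=\sum_{i\leq k}\xi_i^2$.
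\begin{itemize}
\item \emph{Level crossings.} We set
\begin{align*}
G_k(x)&=(1-F_k(x))\ind_{S_k\leq x}+F_k(x)\ind_{S_k>x},\\
\ell_k(x)&=\sgn(\xi_k)(1-2F_k(x))\ind_{I_k}(x).
\end{align*}
The sum $G_k+\ell_k$ is given by the formula for $G_k$, with $S_{k-1}$ in place of $S_k$. Hence, for any adapted sequence,
\begin{equation}\label{eq:G}
\begin{gathered}
0\leq G_k+\ell_k\leq1,\qquad \E_{k-1}[G_k+\ell_k]=G_{k-1},\\
G_n=0,\qquad \int G_0=\E_0|S_n-S_0|.
\end{gathered}
\end{equation}
By \eqref{eq:median}, $F_k\leq1/2$ on $(-\infty,S_k)$ and $F_k\geq1/2$ on $[S_k,\infty)$. Therefore
\begin{equation}\label{eq:ell}
G_k=\min(F_k,1-F_k),\qquad 0\leq\ell_k\leq2\mu_k(\bar I_k)\ind_{I_k},
\end{equation}
and
\begin{equation}\label{eq:halfline}
\ell_k=\begin{cases}(1-2F_k)_+\ind_{[S_{k-1},\infty)}&\text{if }\xi_k>0,\\(2F_k-1)_+\ind_{(-\infty,S_{k-1})}&\text{if }\xi_k<0.\end{cases}
\end{equation}
Until the last step of the proof, we assume that all the $S_k$ lie in $[0,1/2]$. Then \eqref{eq:G} gives
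\begin{equation}\label{eq:total}
\E\sum_{k=1}^n\int\ell_k=\E|S_n-S_0|\leq\tfrac12.
\end{equation}
For $K>0$, we call step $k$ \emph{heavy} if $\mu_k(\bar I_k)>4K|\xi_k|>0$. Our goal is
\begin{equation}\label{eq:heavy}
\E\sum_{k\text{ heavy}}\int\ell_k\leq2\eta(K),
\end{equation}
for a universal function $\eta$ which tends to $0$ at infinity.

\item \emph{The two halves of an interval.} Let $D$ be an interval of length $r$, closed on the left and open on the right, with left and right halves $D^-$ and $D^+$. Let $D^R$ be its closed $R$-neighbourhood, where $R\geq r$. We set
$$\Gamma_k(D)=\int_{D^-}G_k-\int_{D^+}G_k,\qquad\lambda_k(D)=\int_{D^-}\ell_k-\int_{D^+}\ell_k.$$
Then
\begin{equation}\label{eq:osc}
|\Gamma_k(D)|\leq r\mu_k(D),\qquad|\lambda_k(D)|\leq2r\mu_k(D^R)+\frac rR\ind_{S_{k-1}\in D}\int\ell_k.
\end{equation}
The first bound follows from \eqref{eq:ell}. If $S_{k-1}\notin D$, \eqref{eq:halfline} shows that $\ell_k$ oscillates by at most $2\mu_k(D)$ on $D$, which gives the second one. Otherwise, take $x\in D$ with $\ell_k(x)>0$. By \eqref{eq:halfline}, $\ell_k(x)\leq\ell_k(x+s\sgn(\xi_k))+2\mu_k(D^R)$ for $s\in[0,R]$. We average over $s$ and use $|\lambda_k(D)|\leq r\sup_D\ell_k$.

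\item \emph{Dyadic weights.} Fix $u\in[0,1)$. For $j\geq0$, let $\mathcal D_j$ be the family of cells $u+[i2^{-j},(i+1)2^{-j})$, $i\in\mathbb Z$. For a cell $D$, let $z_k(D)=\mu_k(D)/(K|D|)$, and let $z_k^*(D)$ be the maximum of $z_k(D')$ over the cells $D'\supseteq D$. With $g(z)=(1-z)_+^2$, we define the following weight, of Az\'ema--Yor type~\cite{AY}:
$$a_k(D)=g(z_k^*(D))+g'(z_k^*(D))\big(z_k(D)-z_k^*(D)\big).$$
Since $g$ is convex and non-increasing, $1-2z_k^*\leq g(z_k^*)\leq a_k\leq g(z_k)\leq1$. Also $a_k=0$ when $z_k^*\geq1$. Let
$$c_k(D)=g'(z_k^*(D))\big(z_k(D^-)-z_k(D)\big).$$
As $z_k(D)$ is the mean of $z_k(D^-)$ and $z_k(D^+)$, we have $|c_k|\leq2(1-z_k)_+z_k\leq1/2$, and
$$a_k(D^-)\geq a_k(D)+c_k(D),\qquad a_k(D^+)\geq a_k(D)-c_k(D).$$
Indeed, there is equality if the maximum $z_k^*$ is the same for $D$ and for the half considered, and otherwise the inequality says that $g$ lies above its tangent. The quantities
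$$\alpha_j=\E\sum_k\sum_{D\in\mathcal D_j}(1-a_k(D))\int_D\ell_k$$
thus satisfy, using \eqref{eq:total} for the first bound,
\begin{equation}\label{eq:alpha}
\alpha_j\leq\frac{2^j}K,\qquad\alpha_{j+1}\leq\alpha_j+e_j,\qquad e_j=\sum_{D\in\mathcal D_j}\Big|\E\sum_kc_k(D)\lambda_k(D)\Big|.
\end{equation}

\item \emph{The weights change rarely.} Fix $D\in\mathcal D_j$ and $\varepsilon\in(0,1]$. For each of the $j+2$ cells $D'\supseteq D^-$, $y_k(D')=\min(z_k(D'),2)$ is a supermartingale in $k$. Replacing $z_k$ by $y_k$ does not change $c_k(D)$. So $c_k(D)$ varies by at most $8\varepsilon$ when each $y_k(D')$ varies by at most $\varepsilon$.

Let $t_0=0$, and let $t_{i+1}$ be the first $k\in(t_i,n]$ such that $|y_k(D')-y_{t_i}(D')|>\varepsilon$ for one of these cells, or $+\infty$ if there is none. Let $N$ be the largest $i$ with $t_i\leq n$. A submartingale $m$ with values in $[0,2]$ satisfies $\E_s[(m_t-m_s)^2]\leq\E_s[m_t^2-m_s^2]$ for bounded stopping times $s\leq t$. We apply this to each $2-y(D')$ and we sum. On $\{N\geq i\}$, we get $\E_{t_i}[N-i]\leq b$, where $b=4(j+2)\varepsilon^{-2}$. Since $N^2=\sum_{i=1}^N(2(N-i)+1)$, it follows that $\E[N^2]\leq(2b+1)b$, whence $\|N+1\|_2\leq2b$.

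\item \emph{Bound on $e_j$.} Let $r=2^{-j}$. We omit the argument $D$. The sequence defined by $w_k=c_{t_i}$ for $t_i<k\leq t_{i+1}$ is predictable. By \eqref{eq:G}, and by telescoping between the $t_i$ with $\Gamma_n=0$,
$$\Big|\E\sum_kw_k\lambda_k\Big|=\Big|\E\sum_kw_k(\Gamma_{k-1}-\Gamma_k)\Big|\leq\E\sum_{i=0}^N|\Gamma_{t_i}|.$$
Moreover, $|c_k-w_k|\leq1$, and $|c_k-w_k|\leq8\varepsilon$ unless $k$ is one of the $t_i$. With \eqref{eq:osc}, we obtain
\begin{align*}
\Big|\E\sum_kc_k\lambda_k\Big|\leq{}&8\varepsilon\,\E\sum_k\int_D\ell_k+\frac rR\,\E\sum_k\ind_{S_{k-1}\in D}\int\ell_k\\
&+3r\,\E\sum_{i=0}^N\mu_{t_i}(D^R).
\end{align*}
The last expectation equals $\E[(N+1)\ind_{S_n\in D^R}]$, which is at most $2b\,\Pb(S_n\in D^R)^{1/2}$. Only the cells meeting $[0,1/2]$ contribute to $e_j$. There are at most $3/r$ of them, and $\sum_D\Pb(S_n\in D^R)\leq4R/r$. By \eqref{eq:total} and the Cauchy--Schwarz inequality,
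$$e_j\leq4\varepsilon+\frac r{2R}+6b\sqrt{12R}.$$
The choice $\varepsilon=r^{1/7}$ and $R=r^{6/7}$ gives $e_j\leq90(j+2)2^{-j/7}$.

\item \emph{Heavy steps.} By \eqref{eq:alpha}, $\limsup_j\alpha_j\leq\eta(K)$, where
$$\eta(K)=\inf_{i\geq0}\Big(\frac{2^i}K+90\sum_{j\geq i}(j+2)2^{-j/7}\Big)\xrightarrow[K\to\infty]{}0.$$
Let $O_k^u$ be the union of the cells, of all generations, such that $z_k(D)\geq1$. Since $1-a_k\geq\ind_{z_k^*\geq1}$, monotone convergence gives $\E\sum_k\int_{O_k^u}\ell_k\leq\eta(K)$. If step $k$ is heavy, choose $j\geq0$ with $2|\xi_k|\leq2^{-j}<4|\xi_k|$. For at least half of the values of $u$, $\bar I_k$ lies in a single cell of $\mathcal D_j$, and then $I_k\subset O_k^u$. Averaging over $u$ proves \eqref{eq:heavy}.

\item \emph{Other steps.} Let $q>0$, and let $\gamma$ be the first $k$ such that $Q_k>q$. By \eqref{eq:ell}, the steps $k<\gamma$ which are not heavy contribute at most $8Kq$ to \eqref{eq:total}. By \eqref{eq:G}, for each $x\in[0,1/2]$,
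$$\E\sum_{k\geq\gamma}\ell_k(x)=\E\left[(G_\gamma(x)+\ell_\gamma(x))\ind_{\gamma\leq n}\right]\leq\Pb(Q_n>q).$$
We choose $K$ large and then $q$ small. For every $\delta>0$, there is thus $q\in(0,1/4]$, depending only on $\delta$, such that
\begin{equation}\label{eq:bounded}
2\,\E|S_n-S_0|\leq\delta+\Pb(Q_n>q).
\end{equation}

\item \emph{Unbounded sequences.} We conclude with a distribution function inequality, following the method of~\cite{Burkholder}. We may assume that $S_0=0$. For $t>0$, let $\gamma$ now be the first $k$ such that $S_k>t$. Using \eqref{eq:median} at time $\gamma$, we get L\'evy's inequality
\begin{equation}\label{eq:Levy}
\Pb(\gamma\leq n)\leq2\,\Pb(S_n>t).
\end{equation}
Let $A_k=\{\gamma=k,\ S_k\leq2t\}$ and $\phi(x)=\min((x-2t)_+,t)/(2t)$. As $\phi$ is non-decreasing, $(\phi(S_i))_{k\leq i\leq n}$ satisfies \eqref{eq:median} under $\Pb(\cdot|A_k)$. This sequence starts from $0$ and stays in $[0,1/2]$. So \eqref{eq:bounded} gives
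$$\Pb(S_n>3t|A_k)\leq\delta+\Pb(Q_n>4qt^2|A_k).$$
If $S_n>3t$ and no $A_k$ occurs, then $Q_n>t^2\geq4qt^2$. Hence
\begin{equation}\label{eq:goodlambda}
\Pb(S_n>3t)\leq2\delta\,\Pb(S_n>t)+\Pb(Q_n>4qt^2).
\end{equation}
We may assume that $\E[Q_n^{p/2}]<\infty$, so that $\E|S_n|^p<\infty$. We integrate \eqref{eq:goodlambda} against $pt^{p-1}dt$, with $\delta=3^{-p}/4$, and we get $\E[(S_n)_+^p]\leq2\cdot3^p(4q)^{-p/2}\E[Q_n^{p/2}]$. The theorem follows from \eqref{eq:Levy} and from the same bounds for $-S$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:Donsker}}\label{sec:ProofDonsker}

\begin{proof}
By Theorem~\ref{th:square}, a finite variance implies \eqref{eq:growth}, which we now assume. We extend the increments to a stationary sequence on $\Omega=\R^{\mathbb Z}$, with shift $T$. We define $S_k$ for all $k\in\mathbb Z$, with $S_0=0$, and we take $\F_k=\sigma(\xi_i,i\leq k)$. By stationarity and martingale convergence, \eqref{eq:DU} holds for this filtration and all $k\in\mathbb Z$.

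Invariant events belong to $\F_0$ up to null sets. Almost every ergodic component is therefore DU, and it satisfies \eqref{eq:growth} by Fatou's lemma. The convergence in law and \eqref{eq:sigma} pass to mixtures. Until the last step, we thus assume that $T$ is ergodic and that $\xi_1$ is not identically zero. By \eqref{eq:growth}, $\E[\xi_1]=0$, and $\E|S_n|\leq C\sqrt n$ for $n$ in an infinite set $\mathcal N$.

\begin{itemize}
\item \emph{The process oscillates.} First, there is no real $\F_0$-measurable variable $g$ such that $S_n=g-g\circ T^n$ for all $n\geq1$. Otherwise, with $g'$ an independent copy of $g$, \eqref{eq:DU} and the ergodic Glivenko--Cantelli theorem would give
$$0=\frac1n\sum_{k=1}^n\E\left[\arctan(g)\sgn(g-g\circ T^k)\right]\longrightarrow\frac12\E|\arctan(g)-\arctan(g')|.$$
Then $g$ would be constant and $\xi_1=0$.

Now let $g=\sup_{k\leq0}S_k$. On the invariant event $\{g<\infty\}$,
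\begin{equation}\label{eq:cobound}
\max(g,S_1,\dots,S_n)=S_n+g\circ T^n=g+\sum_{k=0}^{n-1}(\xi_1-g)_+\circ T^k.
\end{equation}
Since $S_n/n\to0$ a.s., the ergodic theorem forces $(\xi_1-g)_+=0$ on this event, so that $S_n=g-g\circ T^n$. This is excluded. The same holds for $-S$, and thus
\begin{equation}\label{eq:unbounded}
\sup_{k\leq0}S_k=+\infty,\qquad\inf_{k\leq0}S_k=-\infty\qquad\text{a.s.}
\end{equation}

\item \emph{Upper bound on occupation times.} Let
$$\chi_{a,b}(y)=\tfrac12\big(\sgn(y-a)-\sgn(y-b)\big),\qquad\psi_i(y)=(y-S_{i-1})\chi_{S_{i-1},S_i}(y).$$
We have $\psi_i\geq0$ and $2\psi_i(y)=|y-S_{i-1}|-|y-S_i|-\xi_i\sgn(y-S_i)$. Stationarity then gives, for $m\geq i$,
\begin{equation}\label{eq:Tanaka}
2\sum_{k=i}^m\E[\psi_i(S_k)]=\E|S_{m-i+1}|-\sum_{h=1}^{m-i}\E[\xi_0\sgn(S_h)].
\end{equation}
The last sum vanishes by \eqref{eq:DU}. In particular, $\E|S_n|$ is non-decreasing.

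By \eqref{eq:unbounded}, for every $y$ there are $i,i'\leq0$ such that $S_{i-1}<y\leq S_i$ and $S_{i'-1}>y\geq S_{i'}$. Then $\psi_i+\psi_{i'}$ is bounded away from zero near $y$. By compactness, a.s., for every bounded interval $J$ and all large $m$,
\begin{equation}\label{eq:cover}
\inf_J\Psi_m>0,\qquad\text{where }\Psi_m=\sum_{i=-m}^0\psi_i.
\end{equation}
For $n\in\mathcal N$, we introduce the random measures
$$\nu_i^n=n^{-1/2}\sum_{k=i}^{i+n-1}\Pb(S_k\in\cdot\,|\F_i).$$
As $\psi_i$ is $\F_i$-measurable, \eqref{eq:Tanaka} gives, for every $m$,
\begin{equation}\label{eq:upper}
\sup_{n\in\mathcal N}\E[\nu_0^n(\Psi_m)]<\infty,\qquad\sup_{n\in\mathcal N}\E[\nu_1^n(\psi_1)]\leq C/2.
\end{equation}

\item \emph{Lower bound on occupation times.} Let $N_n$ be the number of $k\in[0,n)$ such that $|S_k|\leq1$. Among the times $i\in[0,n)$ at which $S$ visits a given unit interval, at most the last $r$ satisfy $N_n\circ T^i\leq r$. We cover $(-L,L)$ with $2L$ unit intervals, for an integer $L\geq1$, and we average over $i$:
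\begin{equation}\label{eq:pigeon}
\Pb(N_n\leq r)\leq\frac{2Lr}n+\frac1L\max_{0\leq i<n}\E|S_i|.
\end{equation}
With $L=\lceil4C\sqrt n\rceil$ and $r$ a small multiple of $\sqrt n$, the right side is at most $1/2$. Jensen's inequality then gives
\begin{equation}\label{eq:lower}
\inf_{n\in\mathcal N}\E\left[\min(\nu_0^n([-1,1]),1)\right]>0.
\end{equation}

\item \emph{A ratio limit.} The map $\tilde T(\omega,x)=(T\omega,x+\xi_1(\omega))$ preserves $\tilde\Pb=\Pb\otimes dx$. It is conservative by Atkinson's theorem, since $T$ is ergodic and $\xi_1$ is integrable and centred~\cite[Section 8.1]{Aaronson}. On the integrable $\F_0\otimes\mathcal B(\R)$-measurable functions, $Ug=\E_0[g\circ\tilde T]$ is therefore a conservative positive contraction. Its invariant $\sigma$-field $\mathcal I$ consists of the $\tilde T$-invariant sets of $\F_0\otimes\mathcal B(\R)$.

Let $\varphi(x)=e^{-|x|}/2$. The Chacon--Ornstein theorem, with the identification of its limit~\cite[Sections 3.2 and 3.3]{Krengel}, states that for every integrable $g$,
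$$\frac{\sum_{k<n}U^kg}{\sum_{k<n}U^k\varphi}\longrightarrow\E_{\varphi\tilde\Pb}\left[g/\varphi\,|\,\mathcal I\right]\qquad\text{a.e.}$$
Write the conditional law of $x$ given $\mathcal I$, under $\varphi\tilde\Pb$, as $\varphi\rho_{\omega,x}$. Then $\rho_{\omega,x}$ is a non-zero Radon measure. We apply the theorem to the indicators of bounded rational intervals. We also apply it to $\ind_{x=a}$, where $a$ runs through countably many bounded $\mathcal I$-measurable functions enumerating the atoms of $\rho$. Convergence on rational intervals and at atoms implies convergence on all bounded intervals $J$. So, for a.e.\ $(\omega,x)$ and all such $J$,
\begin{equation}\label{eq:ratio}
\frac{\nu_0^n(J-x)}{c_n(x)}\longrightarrow\rho_{\omega,x}(J),\qquad c_n(x)=\int\varphi(x+y)\,\nu_0^n(dy).
\end{equation}

\item \emph{The limit measure.} Fix $x_0$ for which \eqref{eq:ratio} holds a.s. For any sequence of non-negative random variables, there are deterministic convex combinations, the $n$-th one using only indices at least $n$, which converge a.s.\ in $[0,\infty]$~\cite[Lemma A1.1]{DS}. We choose such combinations $\bar c_n$ of $(c_n(x_0))_{n\in\mathcal N}$, and we denote by $\bar\nu_i^n$ the same combinations of the $\nu_i^n$. By \eqref{eq:ratio},
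$$\bar\nu_0^n(J)=\bar c_n\big(\rho_{\omega,x_0}(J+x_0)+o(1)\big).$$
By \eqref{eq:cover}, \eqref{eq:upper} and Fatou's lemma, $\liminf\bar\nu_0^n(J)<\infty$ for every bounded $J$. The limit of $\bar c_n$ is thus finite. So $\bar\nu_0^n$ converges a.s., on all bounded intervals, to an $\F_0$-measurable Radon measure $\nu$. By \eqref{eq:lower} and concavity, $\Pb(\nu\neq0)>0$. By \eqref{eq:ratio}, $\nu(\cdot-x)$ is a multiple of $\rho_{\omega,x}$ for a.e.\ $(\omega,x)$.

By stationarity, $\bar\nu_i^n$ converges to $\nu_i=(\nu\circ T^i)(\cdot-S_i)$. We claim that $\nu_i=\nu$. For bounded $\phi$,
\begin{equation}\label{eq:almost}
\left|\E_i[\nu_{i+1}^n(\phi)]-\nu_i^n(\phi)\right|\leq2n^{-1/2}\|\phi\|_\infty.
\end{equation}
Take $\phi\geq0$ continuous with compact support, and let $g(\omega,x)=\int\phi(x+y)\nu(dy)$. For each $x$, $g\circ\tilde T^i=\int\phi(x+y)\nu_i(dy)$ satisfies the supermartingale inequality, by \eqref{eq:almost} and Fatou's lemma. Being non-negative, this sequence converges. Since $\tilde T$ is conservative, $g$ and $g\circ\tilde T$ are a.e.\ cluster values of the sequence, so they are equal. A countable family of functions $\phi$ gives the claim. In particular, $\nu\neq0$ a.s., by ergodicity.

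Finally, $\nu$ gives infinite mass to both half-lines. Suppose for instance that $\nu(\R_+)<\infty$, which is an invariant event. Take $b$ strictly between $0$ and the constant $\nu(\R)$. Then $g=\inf\{y:\nu((y,\infty))\leq b\}$ is finite and satisfies $S_n=g-g\circ T^n$, which is excluded.

\item \emph{A martingale.} We define
$$\Phi(x)=\nu(\chi_{0,x}),\quad M_k=\Phi(S_k),\quad\Delta_k=M_k-M_{k-1},\quad B_k=\nu(\psi_k).$$
Since $\Delta_k=\nu(\chi_{S_{k-1},S_k})$ and $\nu_i=\nu$, the sequence $(\Delta_k,B_k)$ is stationary and ergodic. By \eqref{eq:upper} and Fatou's lemma, $\E[B_1]<\infty$.

By \eqref{eq:DU}, used at times $0$ and $1$, $\E_0[\bar\nu_1^n(\chi_{0,S_1})]=0$. Moreover $\bar\nu_1^n(\chi_{0,S_1})\to\Delta_1$ a.s. Consider an event $A\in\F_0$ on which $\sup_n\bar\nu_0^n([-R,R])$ is bounded, for each integer $R$. Such events have probabilities arbitrarily close to $1$. By \eqref{eq:almost} and Scheff\'e's lemma, $\ind_A\bar\nu_1^n([-R,R])$ converges in $L^1$ to $\ind_A\nu([-R,R])$. Since
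$$|\chi_{0,S_1}|\leq\ind_{[-R,R]}+\psi_1/R$$
for all $R$, \eqref{eq:upper} shows that $\ind_A\bar\nu_1^n(\chi_{0,S_1})$ is uniformly integrable. Hence $\E_0|\Delta_1|<\infty$ and $\E_0[\Delta_1]=0$ a.s.

\item \emph{The function $\Phi$ has an asymptotic slope.} The measure $\mu=\nu(\cdot-x)$ is an $\mathcal I$-measurable function of $(\omega,x)$, proportional to $\rho_{\omega,x}$. Under $\varphi\tilde\Pb$, the law of $x$ given $\mu$ is thus $\varphi\mu/\mu(\varphi)$. So the image of $\tilde\Pb$ by $(\mu,x)$ has the form $\Lambda(d\mu)\mu(dx)$. The measure $\Lambda(d\mu)\mu(dx)\mu(dz)$ is symmetric in $x$ and $z$. We integrate $\varphi(x)g(\mu(x+\cdot),z-x)$ against it, for $g\geq0$, and we exchange $x$ and $z$:
\begin{equation}\label{eq:Mecke}
\E\int g(\nu,y)\,\nu(dy)=\E\int g(\nu(y+\cdot),-y)\,\nu(dy).
\end{equation}
This is Mecke's identity for Palm measures~\cite{Mecke}. For diffuse $\nu$, it is known to imply that the inverse of $\Phi$ has stationary increments~\cite{LMT}. We give the argument, with a randomization to handle atoms.

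Let $f(u)=\inf\{x:\Phi(x)\geq u\}$. Let $w$ be uniform on $(-1/2,1/2)$ and independent of $\omega$, and let $\zeta$ be the Stieltjes measure of $u\mapsto f(u+\nu(\{0\})w)$. The map
$$(y,w')\mapsto u=\Phi(y)+\nu(\{y\})w'-\nu(\{0\})w$$
sends the measure $\nu(dy)dw'$ on $\R\times(-1/2,1/2)$ to the Lebesgue measure. Replacing $(\nu,w,y,w')$ by $(\nu(y+\cdot),w',-y,w)$ replaces $(\zeta,u)$ by $(\zeta(u+\cdot),-u)$. So \eqref{eq:Mecke} gives
$$\E\int g(\zeta,u)\,du=\E\int g(\zeta(u+\cdot),-u)\,du.$$
Taking for $g$ a product, we see that the law of $\zeta$ is invariant under almost every translation. These translations form a group, so $\zeta$ is stationary. As $\zeta\neq0$ a.s., the ergodic theorem gives
\begin{equation}\label{eq:slope}
f(u)/u\longrightarrow\kappa\in(0,\infty]\qquad\text{as }|u|\to\infty.
\end{equation}
The limit is unchanged when $\nu$ is translated. It is thus $T$-invariant, hence constant, and it is the intensity of $\zeta$.

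\item \emph{The martingale is square-integrable.} The function $V(u)=\int_0^uf$ is convex and non-negative. It satisfies $V(\Phi(x))=\int y\chi_{0,x}(y)\nu(dy)$, and $x$ is a subgradient of $V$ at $\Phi(x)$. Therefore, for $k\in\mathbb Z$,
\begin{equation}\label{eq:V}
V(M_k)-V(M_{k-1})=S_{k-1}\Delta_k+B_k.
\end{equation}
Successive conditioning gives $\E[V(M_n)]=n\E[B_1]$.

Fix $\kappa'\in(0,\kappa)$. Let $A_b\in\F_0$ be the event that $V(u)\geq\kappa'u^2/2-b$ for all $u$. By \eqref{eq:slope}, $\Pb(A_b)\to1$ as $b\to\infty$. The sequence $\ind_{A_b}M_k$ is a square-integrable martingale, and
$$\frac{\kappa'}2\,\E\Big[\ind_{A_b}\sum_{k=1}^n\Delta_k^2\Big]\leq n\E[B_1]+b.$$
Set $v^2=\E[\Delta_1^2]$. We divide by $n$, use the ergodic theorem and Fatou's lemma, and let $b\to\infty$ and $\kappa'\to\kappa$. This gives $\kappa v^2\leq2\E[B_1]$. Also $v>0$, since otherwise $\Phi(S_k)=0$ for all $k\leq0$, against \eqref{eq:unbounded}. Thus $\kappa$ and $v$ are both positive and finite.

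\item \emph{The invariance principle.} The martingale $M$ has stationary ergodic square-integrable increments, so $n^{-1/2}M_{\lfloor nt\rfloor}$ converges in law to $vW$~\cite[Theorem 23.1]{Billingsley}. Since $f(M_k)\leq S_k\leq f(M_k+)$, \eqref{eq:slope} gives
\begin{equation}\label{eq:close}
n^{-1/2}\max_{0\leq k\leq n}|S_k-\kappa M_k|\longrightarrow0\quad\text{in probability.}
\end{equation}
This proves the convergence, with $\sigma=\kappa v$.

\item \emph{Bounds on $\sigma$.} By \eqref{eq:V},
$$\sum_{k=1}^n\Big(B_k-\frac\kappa2\Delta_k^2\Big)=\Big(V(M_n)-\frac\kappa2M_n^2\Big)-\sum_{k=1}^n(S_{k-1}-\kappa M_{k-1})\Delta_k.$$
The first term on the right is $o(n)$ in probability, by \eqref{eq:slope}. So is the second one, because it is a martingale transform whose predictable quadratic variation is $o(n^2)$ in probability, by \eqref{eq:close}. Hence $2\E[B_1]=\kappa v^2$. As $B_1\leq|\xi_1\Delta_1|$, the Cauchy--Schwarz inequality gives $\sigma\leq2\|\xi_1\|_2$.

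Let $r>0$. The subgradient inequality at $M_{-1}$, together with \eqref{eq:V} for $k=0$, gives $V(\pm r)\geq\pm rS_{-1}-B_0$. Thus $r|\xi_0|\leq B_0+V(r)+V(-r)$. Let $a=\nu(\{0\})$. Since $V$ is convex and vanishes on $[-a/2,a/2]$,
\begin{align*}
\E[V(r)+V(-r)]&\leq\E[V(aw+r)+V(aw-r)-2V(aw)]\\
&=\int_0^r\E[\zeta([-u,u))]\,du=\kappa r^2.
\end{align*}
So $r\E|\xi_1|\leq\kappa v^2/2+\kappa r^2$. The choice $r=v/\sqrt2$ gives $\E|\xi_1|\leq\sqrt2\,\sigma$.

\item \emph{Moments.} We no longer assume ergodicity. If $\E|\xi_1|^p<\infty$ with $p\geq2$, the variables $(Q_n/n)^{p/2}\leq n^{-1}\sum_{k=1}^n|\xi_k|^p$ are uniformly integrable. The non-increasing function
$$\beta(s)=\sup_n\int_s^\infty t^{p-1}\,\Pb(|S_n|>t\sqrt n)\,dt$$
is finite by Theorem~\ref{th:square}. By \eqref{eq:goodlambda} for $S$ and $-S$, $3^{-p}\beta(3s)\leq2\delta\beta(s)+o(1)$ as $s\to\infty$. With $\delta=3^{-p}/4$, this forces $\beta(s)\to0$. So $|S_n/\sqrt n|^p$ is uniformly integrable, and the moments converge.\qedhere
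\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:selfsim}}\label{sec:ProofSelfsim}

\begin{proof}
The condition is sufficient, because the increments of $\sigma W$ are symmetric given $\sigma$ and the past. Conversely, assume that $S_k=X_k$ is DU.

Suppose that $H>1/2$, and let $p=1/H<2$. For every $b>0$,
$$Q_n^{p/2}\leq(nb^2)^{p/2}+\sum_{k=1}^n|\xi_k|^p\ind_{|\xi_k|>b}.$$
Hence $\E[Q_n^{p/2}]=o(n)$. Theorem~\ref{th:square} gives $n\E|X_1|^p=\E|X_n|^p=o(n)$, so $X=0$, which is excluded.

Suppose that $H\leq1/2$. Then \eqref{eq:growth} holds. By Theorem~\ref{th:Donsker} and self-similarity, $(n^{H-1/2}X_k)_{k\in\mathbb N}$ converges in law to $(\sigma W_k)_{k\in\mathbb N}$. If $H<1/2$, then $\sigma=0$, and \eqref{eq:sigma} again gives $X=0$. So $H=1/2$, and $X$ has the law of $\sigma W$ at integer times. This extends to rational times by self-similarity, and to all times by continuity in probability.
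\end{proof}

\section{Proof of Theorem~\ref{th:rule}}\label{sec:ProofRule}

\begin{proof}
We extend $S_k=X_k$ to $k\in\mathbb Z$ as in Appendix~\ref{sec:ProofDonsker}. We first show that the following is impossible:
\begin{equation}\label{eq:norule}
(2H-1)\,\xi_0\,\E_0[\sgn(S_h)]\leq0\quad\text{a.s., for all }h\geq1.
\end{equation}
\begin{itemize}
\item \emph{Case $H<1/2$.} The ergodic theorem and self-similarity give $S_n/n\to0$ a.s. By \eqref{eq:cobound}, $S_n=g-g\circ T^n$ on the invariant event where $g=\sup_{k\leq0}S_k$ is finite, so $S_n$ is tight on this event. But $|S_n|\to\infty$ in probability, since $\Pb(X_1=0)=0$. The same holds for $-S$. So \eqref{eq:unbounded} and \eqref{eq:cover} are valid.

Under \eqref{eq:norule}, the last sum in \eqref{eq:Tanaka} is non-negative. Hence $\sum_{k=0}^{n-1}\E[\Psi_m(S_k)]=O(n^H)$ for each $m$. By \eqref{eq:cover}, $N_n/\sqrt n\to0$ in probability. But \eqref{eq:pigeon} only uses stationarity. With $L=\lceil\sqrt n\rceil$, it gives $\Pb(N_n\leq\sqrt n/8)\leq1/4+o(1)$, a contradiction.

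\item \emph{Case $H>1/2$.} We may take $p\in(1/H,2)$. We use the notation of Appendix~\ref{sec:ProofSquare}, where \eqref{eq:G} holds for any adapted sequence. Under \eqref{eq:norule}, $F_k(S_k)\geq1/2$ when $\xi_k>0$, and $F_k(S_k-)\leq1/2$ when $\xi_k<0$. The upper bound $\ell_k\leq2\mu_k(\bar I_k)\ind_{I_k}$ therefore remains valid.

For $L>0$ and $x\in\R$, let $\gamma_x$ be the first $k\geq0$ such that
$$\mu_k\left([x-2^{-j}L,x+2^{-j}L]\right)>2^{-j(p-1)}\quad\text{for some }j\geq1.$$
By Doob's inequality, $\int\Pb(\gamma_x\leq n)\,dx\leq2L\sum_{j\geq1}2^{-j(2-p)}=CL$. For $k<\gamma_x$, we have $\ell_k(x)\leq2(2|\xi_k|/L)^{p-1}\ind_{I_k}(x)$. Optional stopping in \eqref{eq:G} gives
$$\E[G_0(x)]\leq\E\sum_{k=1}^n\ind_{k<\gamma_x}\ell_k(x)+\Pb(\gamma_x\leq n).$$
We integrate over $x$ and get $\E|S_n|\leq4nL^{1-p}\E|\xi_1|^p+CL$. With $L=n^{1/p}$, this reads $n^H\E|X_1|=O(n^{1/p})$, a contradiction.

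\item \emph{Choice of $A$.} Let $Z_{d,h}$ be the sign of the product in \eqref{eq:hit}, which is a.s.\ non-zero. Since \eqref{eq:norule} fails, martingale convergence and stationarity provide $d$ and $h$ such that $\E[Z_{d,h}|X_1,\dots,X_d]>0$ with positive probability. There is then a continuous $\phi:\R^d\to[0,1]$ with $\E[\phi(X_1,\dots,X_d)Z_{d,h}]>0$. We write $\phi=\int_0^1\ind_{\phi>s}\,ds$. This gives a level $s$, which is not an atom of $\phi(X_1,\dots,X_d)$, such that $A=\{\phi>s\}$ satisfies $\E[\ind_A(X_1,\dots,X_d)Z_{d,h}]>0$. This is \eqref{eq:hit}.

\item \emph{The delampertized process.} We have
$$Y_{k\tau}-Y_0=e^{-H\theta k\tau}\left(X_{\exp(\theta k\tau)}-X_1\right)+\left(e^{-H\theta k\tau}-1\right)X_1.$$
The last term is $O(\tau)=o(\tau^H)$. Jointly in $k$, the variables $(\theta\tau)^{-H}(X_{\exp(\theta k\tau)}-X_1)$ have the law of $X$ at the times $(e^{\theta k\tau}-1)/(\theta\tau)$, which tend to $k$. So $((\theta\tau)^{-H}(Y_{k\tau}-Y_0))_{k\leq d+h}$ converges in law to $(X_k)_{k\leq d+h}$. The boundaries of both events in \eqref{eq:hit} are null sets for the limit law. The conditional probabilities therefore converge.\qedhere
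\end{itemize}
\end{proof}

\end{document}
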